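# A Short Correctness Proof for Leader-Switching Control under Local LTL Tasks and Connectivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Tůmová and Dimarogonas proposed a leader-switching scheme by which single-integrator agents with limited communication range fulfil local, possibly collaborative, Linear Temporal Logic (LTL) tasks. We give a short, self-contained proof that their scheme is correct. The model is theirs, with reliable messages and synchronized actions. We assume that the initial connectivity graph is connected, that each task has a plan made of available services, and that no agent acts twice at the same instant. One inequality, obtained by differentiating a time-weighted function once, shows both that no link breaks and that the team converges to the leader's goal. A pigeonhole argument then shows that every agent leads infinitely often.

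## I. Introduction

Cooperative control is harder when each agent has its own long-term task and can talk only to agents nearby. A robot may need a partner to lift a load while that partner has duties elsewhere, and neither may drift out of range. In the scheme of Guo, Tůmová and Dimarogonas [1], the agents take turns. An elected leader draws the team to the site of its next service, while a barrier potential protects the communication links. Their main result [1, Corollary 1] is that every agent's LTL task is then satisfied.

The goal of this paper is to prove that result more simply, for the same controller and election rule. We use three assumptions on which [1] also relies: a connected initial graph, realizable plans, and distinct times for the actions of any one agent. Without any one of them the conclusion can fail.

Barrier potentials with hysteresis were used for connectivity maintenance by Ji and Egerstedt [2]. The proof in [1] has two stages. It first bounds an energy and its jumps at new edges. It then obtains convergence from the spectrum of a weighted Laplacian and LaSalle's invariance principle. The follow-up work [3] uses the same two stages for a communication-free controller. For related systems, Boskos and Dimarogonas [4] estimate the energy through the second Laplacian eigenvalue, and Kan et al. [5] invoke a convergence theorem for time-varying linear consensus (see also [6]). Restrepo et al. [7] construct strict barrier Lyapunov functions in edge coordinates, and Yi et al. [8] prove exponential convergence for event-triggered formation control.

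Our tool comes from convex optimization. Adding the squared distance from the minimizer to a time-weighted objective is the standard way to prove the $O(1/t)$ rate of gradient methods [9], [10]. The resulting bound does not involve the initial value of the objective, as in the smoothing estimates of Brezis [11]. We claim no novelty for this device, but we know of no earlier use of it for the present problem.

The contribution is the observation that, for the controller of [1], this device does the work of both stages. With the goal at the origin, a fixed graph and the energy $V$ of [1], it gives

$$\|\mathbf x(t)\|^2+4t\,V(\mathbf x(t))\le\|\mathbf x(0)\|^2 .$$

Since $V$ stays finite, no link breaks. Since $V$ tends to zero, the team reaches the goal. As a result: (1) no Laplacian, eigenvalue, equilibrium analysis, invariance principle or consensus theorem is needed; (2) no energy jump has to be estimated; and (3) the only analytic result we quote is the basic existence theorem for differential equations.

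Section II fixes the background and Section III states the problem. Section IV recalls the scheme and proves it correct. Section V gives examples, and Section VI concludes.

## II. Preliminaries

An LTL formula $\varphi$ over a finite set $\Sigma$ of services is interpreted on infinite words over $\Sigma$. We write $w\models\varphi$ when $w$ satisfies $\varphi$. If a satisfying word over a given subset of $\Sigma$ exists, one can be computed from a Büchi automaton for $\varphi$ [12]. Our proof works for any satisfying word and uses nothing else about LTL.

Norms are Euclidean. We use the following standard fact [13, Ch. 3].

**Fact 1.** Let $f$ be a smooth vector field on an open set $D\subseteq\mathbb R^n$. From each point of $D$, the equation $\dot{\mathbf x}=f(\mathbf x)$ has a unique maximal solution, defined on some interval $[0,t_+)$. If this solution stays in a compact subset of $D$ on $[t_0,t_+)$ for some $t_0<t_+$, then $t_+=\infty$.

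## III. Problem Formulation

### A. Agent Dynamics and Network Structure

The agents $i\in\mathcal N=\{1,\dots,N\}$ have positions $x_i\in\mathbb R^2$ and obey $\dot x_i=u_i$. Write $x_{ij}=x_i-x_j$ and $\mathbf x=(x_1,\dots,x_N)$. Two agents communicate directly when $\|x_{ij}\|\le r$, and messages are relayed reliably along chains of such pairs.

### B. Task Specifications

Agent $i$ has a finite set $\Sigma_i$ of services, an LTL task $\varphi_i$ over $\Sigma_i$, and a finite set $\mathcal R_i$ of regions. Each region is a closed disc of positive radius, and $R\in\mathcal R_i$ offers the services $L_i(R)\subseteq\Sigma_i$. A service $\sigma\in\Sigma_i$ requires a providing action by $i$ and a cooperating action by each agent in a set $\mathcal C_\sigma\subseteq\mathcal N\setminus\{i\}$, which may be empty.

**Definition 1 (Trace).** A *trace* of agent $i$ consists of its trajectory, an increasing sequence of instants with one action at each, and the sequence of services it provides.

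- The trace is *valid* if, whenever $i$ provides a service $\sigma$, all agents in $\{i\}\cup\mathcal C_\sigma$ execute their actions for $\sigma$ at that instant and lie in one region $R\in\mathcal R_i$ with $\sigma\in L_i(R)$.
- The trace *satisfies* $\varphi_i$ if its sequence of services is an infinite word satisfying $\varphi_i$.

### C. Problem Statement

**Problem 1.** Find controls and timed actions such that the trace of every agent $i$ is valid and satisfies $\varphi_i$.

## IV. Problem Solution

The graph, controller and algorithm in this section are those of [1].

### A. Connectivity Graph

Fix $\varepsilon\in(0,r)$.

**Definition 2.** The undirected graph $G(t)=(\mathcal N,E(t))$ starts with the pairs satisfying $\|x_{ij}(0)\|<r$. Afterwards a pair becomes an edge as soon as $\|x_{ij}\|\le r-\varepsilon$, and remains one as long as $\|x_{ij}\|\le r$. The neighbours of $i$ form the set $\mathcal N_i(t)$.

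We call the team *safe* at time $t$ if $G(t)$ is connected and all its edges are shorter than $r$. In a safe team every message reaches every agent.

### B. Continuous Controller Design

Let $\ell$ be the leader and $c$ the centre of its goal region. Put $b_\ell=1$, and $b_i=0$ for $i\ne\ell$. The controller is

$$u_i=-b_i(x_i-c)-\sum_{j\in\mathcal N_i(t)}\frac{2r^2}{(r^2-\|x_{ij}\|^2)^2}\,x_{ij}. \tag{1}$$

It is defined when all edges are shorter than $r$. The next lemma covers both Lemma 1 and Lemma 2 of [1].

**Lemma 1.** *Suppose that the team is safe at time $T$ and applies (1) from then on, with $\ell$ and $c$ fixed. Then the motion is defined for all $t\ge T$, the team stays safe, no edge is lost, and $x_i(t)\to c$ for every $i$.*

*Proof.* Choose coordinates with $c=0$ and $T=0$. First freeze the edge set at its initial value $E$. On the open convex set $D=\{\mathbf x:\|x_{ij}\|<r\text{ for all }\{i,j\}\in E\}$, the closed loop is $\dot{\mathbf x}=-\nabla V(\mathbf x)$, where

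$$V(\mathbf x)=\frac12\|x_\ell\|^2+\sum_{\{i,j\}\in E}\frac{\|x_{ij}\|^2}{r^2-\|x_{ij}\|^2}.$$

Replacing $\mathbf x$ by $s\mathbf x$, with $0\le s\le1$, multiplies each numerator by $s^2$ and does not decrease any denominator. So $V(s\mathbf x)\le s^2V(\mathbf x)$, with equality at $s=1$. Comparing left derivatives at $s=1$ gives

$$\langle\mathbf x,\nabla V(\mathbf x)\rangle\ge2V(\mathbf x). \tag{2}$$

Hence, along the maximal solution,

$$\frac{d}{dt}\Big(\|\mathbf x\|^2+4tV\Big)=-2\langle\mathbf x,\nabla V\rangle+4V-4t\|\nabla V\|^2\le0,$$

and therefore

$$\|\mathbf x(t)\|^2+4t\,V(\mathbf x(t))\le\|\mathbf x(0)\|^2. \tag{3}$$

From any positive time on, (3) bounds both $\mathbf x$ and $V$. A bound on $V$ keeps all edge lengths below a constant smaller than $r$, so the solution stays in a compact subset of $D$. By Fact 1 it exists, in $D$, for all time. Now (3) gives $V\to0$. Thus $x_\ell\to0$, and $x_{ij}\to0$ on every edge. As the graph is connected, every $x_i\to0$.

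The true motion agrees with the frozen one until a non-adjacent pair first reaches distance $r-\varepsilon$. If that never happens, we are done. If it does, the team is safe at that moment and has more edges, so we start the argument afresh. There are at most $\binom N2$ restarts, and the motion after the last one is a frozen motion. ∎

**Remark 1.** Although the main result does not need it, (2) also gives a rate. Keep $c=0$ and $T=0$, and let $K=2+(N-1)r^2$. Each edge term of $V$ is at least $\|x_{ij}\|^2/r^2$. So the triangle and Cauchy–Schwarz inequalities along a simple path from $\ell$ to $i$ give $\|x_i\|^2\le KV$. Between edge additions, (2) then yields

$$\frac{d}{dt}\|\mathbf x\|^2\le-4V\le-\frac{4}{NK}\|\mathbf x\|^2 .$$

Since $\mathbf x$ is continuous, $\|\mathbf x(t)\|^2\le e^{-4t/(NK)}\|\mathbf x(0)\|^2$ for all $t\ge 0$. The rate depends neither on $\varepsilon$ nor on how close the initial edge lengths are to $r$.

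### C. Progressive Goal and Leader Election

*1) Plans.* A *plan* for agent $i$ is an infinite word $\Omega_i\models\varphi_i$ each of whose services is offered by some region in $\mathcal R_i$. Each agent computes its plan offline.

*2) Urges.* Let $\tau_i$ be the time of the latest service provided by $i$, with $\tau_i=0$ before the first. The *urge* of $i$ at time $t$ is $\Upsilon_i(t)=(t-\tau_i,\,i)$, and urges are ordered lexicographically. In particular, $j$ cannot win an election while $\tau_j>\tau_i$ for some $i$.

*3) Overall algorithm.* Seen from the whole team, Algorithm 1 of [1] runs as follows.

> **Algorithm 1.** Repeat the following *round*.
>
> 1. The agents exchange their urges, evaluated at a common time stamp. The agent $\ell$ with the largest urge becomes the leader.
> 2. The leader takes the next service $\sigma$ in $\Omega_\ell$ and picks $R\in\mathcal R_\ell$ with $\sigma\in L_\ell(R)$.
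> 3. All agents apply (1), with $c$ the centre of $R$, until all agents in $\{\ell\}\cup\mathcal C_\sigma$ are in $R$.
> 4. These agents execute their actions for $\sigma$ simultaneously. The leader sets $\tau_\ell$ to that instant and advances in its plan.

The pseudocode in [1] prints the update in Step 4 as a reset to $0$. We follow the definition of $\tau_i$ given there and used in the proof of [1, Lemma 3]. With a literal reset, agent $N$ would win every election.

As in [1], message passing and synchronization are idealized. The agents move only in Step 3, which they begin and end together. In a safe team the other steps take finite, possibly zero, time.

**Assumption 1.**

- (a) $G(0)$ is connected.
- (b) Every agent has a plan.
- (c) No agent executes two actions at the same instant.

Part (a) is the hypothesis of [1, Lemmas 1 and 2] at time $0$. Part (b) is necessary for Problem 1 to be solvable. Part (c) is necessary for traces to be defined, since [1, Definition 3] makes an agent's action a function of time. It holds automatically if elections take positive time, however short.

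**Lemma 2.** *Under Assumption 1(c), every agent leads at least one of any $2N-1$ consecutive rounds.*

*Proof.* Suppose that $i$ leads none of them. Then $\tau_i$ is constant during these rounds and is no later than their start. By the pigeonhole principle, some other agent $j$ leads three of them. Its services in the first two of these occur at distinct times, both at least $\tau_i$. So $\tau_j>\tau_i$ at the election for the third, and $j$ cannot win it. This is a contradiction. ∎

We can now prove the main result of [1].

**Theorem 1.** *Under Assumption 1, Algorithm 1 solves Problem 1. Every round ends in finite time, and throughout the execution $G(t)$ is connected and loses no edge.*

*Proof.* The team is safe at time $0$, by (a) and Definition 2. Suppose that it is safe when a round begins. Then all urges are delivered and all agents elect the same leader. By (b), the region $R$ in Step 2 exists. By Lemma 1, the team stays safe and loses no edge during Step 3. That step ends in finite time, because all agents converge to the centre of a disc of positive radius. The service in Step 4 then meets the validity condition of Definition 1, and the next round begins with a safe team.

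By induction, infinitely many rounds are completed. By (c), each agent's action times are increasing, so each agent has a valid trace. By Lemma 2, agent $i$ leads infinitely often. It provides the next service of $\Omega_i$ in each round that it leads, and provides no other service. Its sequence of services is therefore exactly $\Omega_i$, which satisfies $\varphi_i$. ∎

**Remark 2.** Neither Definition 1 nor its counterpart in [1] requires the service times to tend to infinity. They do so if every election lasts at least some fixed positive time.

## V. Examples

### A. The Four-Robot Network

The case study in [1] has $N=4$ and $r=1.5$, with the robots initially $1.3$ apart on a line. So $G(0)$ is a path and the team is safe. In Remark 1 we get $NK/4=8.75$. Whichever robot leads, after $t$ time units of Step 3 the sum $\sum_i\|x_i-c\|^2$ is at most $e^{-t/8.75}$ times its value at the start of that step.

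### B. The Role of the Assumptions

Let two agents start at distance exactly $r$. They can communicate, but $E(0)$ is empty. Suppose that the first leader's goal is far away, in the direction opposite to the other agent. Then the leader departs alone and contact is lost for good. So the initial connectivity required in [1] must be read as Assumption 1(a), with strict inequalities.

Next, let two agents start together in a region where agent 2 can provide a service $\sigma$ unaided, and let its plan be $\sigma\sigma\sigma\cdots$. Suppose that elections and actions take no time. Agent 2 wins the tie at $t=0$, provides $\sigma$ at $t=0$, and wins the same tie again, forever. Agent 1 never leads. Assumption 1(c) excludes this behaviour.

## VI. Conclusions and Future Work

Under Assumption 1, the correctness of the scheme in [1] follows from inequality (3) and a count of rounds. The proof of (3) uses only the gradient form of the controller and the scaling property $V(s\mathbf x)\le s^2V(\mathbf x)$, so it holds unchanged in any dimension. Directed links generally destroy the gradient form, and collision-avoidance terms destroy the scaling property. We have not addressed whether an equally short argument covers those cases.
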